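# Short Proofs for Approximation and Non-parametric Estimation by ResNet-type Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Oono and Suzuki (2019) proved that ResNet-type convolutional neural networks (CNNs) with constant channel and filter sizes are minimax optimal for the Hölder class, up to logarithmic factors. Their theory rests on two main theorems: an exact realization of block-sparse fully-connected networks by CNNs, and a bound on the estimation error. We give short, self-contained proofs of both. The first follows from Horner's rule. The second follows from one invariant, that relative errors add along depth, and one exponential moment. We also reach the Hölder rate directly, by spending one residual block on each hinge of a fixed number of piecewise linear functions. This argument covers every smoothness and every fixed block depth, and it does not need the masks that the original proof uses for blocks of constant depth.

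## 1 Introduction

Convolutional networks used in practice are deep, have moderately many channels, and are trained without a limit on the number of non-zero weights. Oono and Suzuki (2019), henceforth OS, showed that networks of this kind can be statistically optimal. Their Theorem 1 converts a sum of $M$ small fully-connected neural networks (FNNs) into a CNN with $M$ residual blocks. Their Theorem 2 bounds the risk of least squares over such CNNs. The principal consequence is the rate $\tilde O(N^{-2\beta/(2\beta+D)})$ for $\beta$-Hölder functions of $D$ variables from $N$ samples.

The original proofs are long for three reasons. Filters are written out for one neuron at a time and then combined. Sizes, Lipschitz constants and parameter perturbations are estimated separately for each kind of layer and block. Finally, each grid point of the Hölder approximation receives its own network of logarithmic depth, which must be rescaled and, to obtain blocks of constant depth, cut into masked pieces.

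In this paper we remove these three steps. Our contributions are the following.

- We prove the realization theorem from one matrix identity, with the same depth and norm bounds and with $2C+2$ channels in place of $4C$ (Theorem 1).
- We prove the estimation theorem with the same complexity terms (Theorem 2). One short lemma replaces ten propositions and two lemmas, and no oracle inequality is imported. We also restore a noise-scale factor that the printed statement omits (Remark 1).
- We prove the Hölder rates from Taylor's theorem and Theorem 2 alone, for unmasked residual blocks of any fixed depth (Theorem 3).

## 2 Related Work

Table 1 compares our proofs with those of OS and of Yang, Feng and Zhou (2024), whose treatment of padded multichannel CNNs is the simplest we know.

**Table 1.** Ingredients of the proofs.

| | OS | Yang, Feng and Zhou | Ours |
|---|---|---|---|
| CNN type | ResNet | Conventional | ResNet |
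| Networks realized | Block-sparse, neuron by neuron | Shallow, neuron by neuron | Block-sparse, one identity |
| Covering number | Ten propositions, two lemmas | Rescaling, induction on three bounds | One invariant |
| Imported for the Hölder class | Schmidt-Hieber's subnetworks | Rates for shallow networks | Taylor's theorem |
| Smoothness | All $\beta$ | $\beta<(D+3)/2$ | All $\beta$ |
| Block depth | $O(\log N)$, or masks | N.A. | Any constant |

Later work on convolutional residual networks, such as Liu et al. (2021) and Zhang et al. (2023), follows the route of OS. Our proof of Theorem 1 also keeps their layout, with one input channel, two accumulating channels and the splitting $z=z_+-z_-$. The simplification lies in the treatment of the first layer of each block. Storing inputs and partial sums in spare channels is a common device; see E, Ma and Wang (2019), Kidger and Lyons (2020) and Stier (2026). Residual blocks with one neuron appear in Lin and Jegelka (2018).

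Our covering bound discretizes the parameters, as do Schmidt-Hieber (2020) and OS. Its closest predecessor is the covering lemma of Yang, Feng and Zhou, which is stated for networks without identity connections. Tracking relative errors is borrowed from the analysis of rounding (Higham, 2002). The exponential-moment argument for least squares is standard (cf. Barron, 1991; Liang, Rakhlin and Sridharan, 2015), and we include it for completeness.

The tools in our Hölder approximation are also known. Local Taylor polynomials and squaring by sawtooth functions come from Yarotsky (2017). Sawtooth functions with many teeth and the lookup of Taylor coefficients appear in Lu et al. (2021), and shifted grids in Kohler and Langer (2021). Hernandez and Zuazua (2026) use scalar cell addresses in narrow networks. Moving the scale into the last layer is an idea of OS. Our observation is that these tools can be arranged into a bounded number of stages. Each stage can then have its own channels, so nothing has to be erased, and rescaling costs only a polynomial factor. For FNNs, including those of fixed width, Nagler (2026) obtains the minimax rate with no logarithmic factor by a longer argument based on bit extraction. We do not pursue that refinement.

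## 3 Problem Setting

We write $a\vee b=\max(a,b)$, $z_+=z\vee0$ and $z_-=(-z)_+$, entrywise for arrays. Functions are defined on $[-1,1]^D$ with $D\ge2$. The notation $\tilde O$ hides logarithmic factors.

### 3.1 Empirical Risk Minimization

We observe $y_n=f^\circ(x_n)+\xi_n$ for $n=1,\dots,N$, where the $x_n\sim\mathcal P_X$ and $\xi_n\sim\mathcal N(0,\sigma^2)$ are all independent and $\sigma>0$. The function $f^\circ$ is measurable and $F:=\|f^\circ\|_\infty<\infty$. We write $\|\cdot\|$ for the norm of $\mathcal L^2(\mathcal P_X)$, and $\mathrm{clip}[f]$ for the truncation of $f$ to $[-F,F]$. The *clipped ERM estimator* $\hat f$ of a class $\mathcal F$ is a measurably chosen minimizer of $\sum_n(y_n-h(x_n))^2$ over $h\in\{\mathrm{clip}[f]:f\in\mathcal F\}$.

### 3.2 Convolutional Neural Networks

A *signal* with $C$ channels is an element of $(\mathbb R^D)^C$. Let $S(v_1,\dots,v_D)=(v_2,\dots,v_D,0)$ be the shift. A *convolutional layer* with filter size $K$ is a map
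$$z\mapsto (w(S)z-b)_+,$$
where $w$ is a $C\times C$ matrix of polynomials of degree less than $K$, and $b\in\mathbb R^C$ is subtracted at every position. Its parameters are the coefficients of $w$ and the entries of $b$. This is the stride-one layer with one-sided padding used by OS. Layers with fewer channels or shorter filters are included by filling in zeros.

**Definition 1 (ResNet-type CNNs).** Start from the signal $(x,0,\dots,0)$ with $C$ channels. Apply $z\mapsto z+\Phi_m(z)$ for $m=1,\dots,M$, where each *residual block* $\Phi_m$ is a composition of $L$ convolutional layers with filter size $K$. Finish with an affine map to $\mathbb R$. The class $\mathcal F^{\rm(CNN)}_{M,L,C,K,B^{\rm(conv)},B^{\rm(fc)}}$ consists of the functions so obtained when the convolutional parameters are bounded in absolute value by $B^{\rm(conv)}$ and those of the last map by $B^{\rm(fc)}$.

### 3.3 Block-sparse Fully-connected Neural Networks

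**Definition 2 (Block-sparse FNNs).** The class $\mathcal F^{\rm(FNN)}_{M,L,C,B^{\rm(bs)},B^{\rm(fin)}}$ consists of the functions $\sum_{m=1}^M w_m^\top h_m^{(L)}-b$, where
$$h_m^{(0)}=x,\qquad h_m^{(l)}=\big(W_m^{(l)}h_m^{(l-1)}-b_m^{(l)}\big)_+\in\mathbb R^C\quad(1\le l\le L).$$
The entries of $W_m^{(l)},b_m^{(l)}$ are bounded in absolute value by $B^{\rm(bs)}$, and those of $w_m,b$ by $B^{\rm(fin)}$.

## 4 Main Theorems

We state the theorems here and prove them in the appendix.

### 4.1 Approximation

**Theorem 1.** *Let $M,L,C\ge1$, $2\le K\le D$ and $L_0=\lceil\frac{D-1}{K-1}\rceil$. For all $B^{\rm(bs)},B^{\rm(fin)}>0$,*
$$\mathcal F^{\rm(FNN)}_{M,L,C,B^{\rm(bs)},B^{\rm(fin)}}\subset\mathcal F^{\rm(CNN)}_{M,\,L+L_0,\,2C+2,\,K,\,B^{\rm(conv)},\,B^{\rm(fc)}},$$
*where $B^{\rm(conv)}=B^{\rm(bs)}\vee(B^{\rm(bs)})^{1/L_0}$ and $B^{\rm(fc)}=B^{\rm(fin)}(1\vee 1/B^{\rm(conv)})$.*

Since $2C+2\le4C$, this contains Theorem 1 of OS.

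### 4.2 Estimation

Let $\mathcal F=\mathcal F^{\rm(CNN)}_{M,L,C,K,B^{\rm(conv)},B^{\rm(fc)}}$. We use the same quantities as OS:
$$\rho=(CKB^{\rm(conv)})^L,\qquad \rho^+=1\vee\rho,\qquad \varrho=(1+\rho)^M,\qquad \varrho^+=1+ML\rho^+,$$
$$\Lambda_1=(2M+3)CD\,(1\vee B^{\rm(fc)})(1\vee B^{\rm(conv)})\,\varrho\varrho^+,\qquad \Lambda_2=ML(C^2K+C)+CD+1,$$
together with $B=B^{\rm(conv)}\vee B^{\rm(fc)}$ and $\tilde F=(F/\sigma)\vee\frac12$. Note that $\Lambda_2$ counts the parameters.

**Theorem 2.** *Suppose that the covering number of $\mathcal F$ in the sup norm at radius $1/N$ exceeds $2$. Then the clipped ERM estimator satisfies*
$$\mathbb E\|\hat f-f^\circ\|^2\le 4\inf_{f\in\mathcal F}\|f-f^\circ\|_\infty^2+200\,(\sigma\vee\sigma^2)\,\frac{\tilde F^2}{N}\,\Lambda_2\log(2\Lambda_1BN).\tag{1}$$

Theorem 2 of OS takes the infimum over a block-sparse class contained in $\mathcal F$, which can only increase it.

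**Remark 1.** OS print their bound with a universal constant and without the factor $\sigma\vee\sigma^2$. Inequality (1) gives that form for $\sigma\le1$, and more generally for $\sigma$ in any bounded range. The printed form cannot hold uniformly in $\sigma$. To see this, take $N=1$, a point mass $\mathcal P_X$, $f^\circ\equiv\sigma$, and the classes of Theorem 1 with fixed sizes, $B^{\rm(bs)}=1$ and $B^{\rm(fin)}=\sigma$. Both classes contain all constants in $[-\sigma,\sigma]$, so $\hat f(x_1)$ is the truncation of $y_1$. The risk is then at least $\sigma^2\,\mathbb P(\xi_1\le-\sigma)>0.15\,\sigma^2$, whereas the printed bound is $O(\log\sigma)$ as $\sigma\to\infty$. No rate in $N$ is affected.

The applications use the following case of Theorem 2.

**Corollary 1.** *Fix $L,C,K$, and suppose that $\rho=O(1/M)$ and $1\le B^{\rm(fc)}\le M^{O(1)}$. Then, for $M\ge2$ and $N\ge3$,*
$$\mathbb E\|\hat f-f^\circ\|^2\le4\inf_{f\in\mathcal F}\|f-f^\circ\|_\infty^2+O\Big(\frac{M\log(MN)}{N}\Big).$$

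Indeed, $\varrho=O(1)$, $\Lambda_1B\le M^{O(1)}$ and $\Lambda_2=O(M)$. The covering hypothesis holds because $\mathcal F$ contains the constants in $[-1,1]$. By Markov's inequality, each rate in expectation below also holds in probability.

## 5 Application

### 5.1 Barron Class

Suppose that $f^\circ(x)=\int e^{i\omega^\top x}\varphi(\omega)\,d\omega$ with $v:=\int\|\omega\|_1^2|\varphi(\omega)|\,d\omega<\infty$, and that $f^\circ(0)=0$ and $\nabla f^\circ(0)=0$. As OS do, we quote Theorem 2 of Klusowski and Barron (2018). It provides $|c_m|\le2v$, $\|a_m\|_1=1$ and $|t_m|\le1$ such that
$$\Big\|f^\circ-\frac1M\sum_{m=1}^Mc_m(a_m^\top x-t_m)_+\Big\|_\infty=O\big(M^{-\frac12-\frac1D}\sqrt{\log M}\big).$$
This sum is block-sparse with $L=C=1$, $B^{\rm(bs)}=1/M$ and $B^{\rm(fin)}=1\vee2v$. Theorem 1 realizes it with $\rho=(4KM^{-1/L_0})^{L_0+1}=O(1/M)$ and $B^{\rm(fc)}=(1\vee 2v)M^{1/L_0}$, so Corollary 1 applies.

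**Corollary 2.** *For such $f^\circ$ and any $2\le K\le D$, CNNs with $M$ blocks of depth $L_0+1$ and four channels have approximation error $\tilde O(M^{-\frac12-\frac1D})$. With $M=\lceil N^{\frac D{2D+2}}\rceil$, their estimation error is $\tilde O(N^{-\frac{D+2}{2D+2}})$.*

### 5.2 Hölder Class and Constant-depth Blocks

Let $\beta>0$ and $d=\lceil\beta\rceil-1$. We call $f^\circ$ *$\beta$-Hölder* if it is $d$ times continuously differentiable and its derivatives of order $d$ are Hölder continuous with exponent $\beta-d$. This includes the class considered by OS. Implied constants may depend on $\beta,D,K,L,\sigma$ and on a bound for these derivatives and their Hölder constants.

**Theorem 3.** *Let $f^\circ$ be $\beta$-Hölder, and fix $2\le K\le D$ and $L\ge1$. For every $M\ge2$ there are $M'=O(M)$, $C=O(1)$ and norm bounds such that $\mathcal F=\mathcal F^{\rm(CNN)}_{M',L,C,K,B^{\rm(conv)},B^{\rm(fc)}}$ satisfies*
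$$\inf_{f\in\mathcal F}\|f-f^\circ\|_\infty=O(M^{-\beta/D}).$$
*For $N\ge3$ and $M=\lceil(N/\log N)^{\frac{D}{2\beta+D}}\rceil$, the clipped ERM estimator of $\mathcal F$ satisfies*
$$\mathbb E\|\hat f-f^\circ\|^2=O\Big(\big(\tfrac{\log N}{N}\big)^{\frac{2\beta}{2\beta+D}}\Big).$$

This is the minimax rate up to the logarithm (Stone, 1982). Theorem 3 contains Corollaries 4 and 5 and Theorem 3 of OS. It also shows that the masks in their Theorem 4 are unnecessary, and Remark 2 recovers the masked statement itself.

## 6 Conclusion

The main theorems of OS follow from Horner's rule and an elementary count of relative errors. Their optimality result for the Hölder class needs neither deep blocks nor masks, because an optimal approximant can be computed in a bounded number of stages.

The direct route has a cost in the constants. The channel size in Theorem 3 does not depend on $N$, but it contains a factor $2^D$, whereas that of OS is polynomial in $D$ for fixed $\beta$. It would be interesting to remove this factor by an equally short argument.

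# Appendix

## A Proof of Theorem 1

Each block of the FNN becomes one residual block. Channel 1 keeps $x$ between blocks, and channels 2 and 3 collect the output at position 1. Fix a block and drop its index $m$.

**Horner's rule.** Let $a_1,\dots,a_D\in[-1,1]^C$ be the columns of $W^{(1)}/B^{\rm(bs)}$, and put $p(t)=\sum_ia_it^{i-1}$. At position 1, the signal $B^{\rm(bs)}p(S)x$ equals $W^{(1)}x$. Since $\deg p\le L_0(K-1)$, we can group the monomials of $p$ as
$$p(t)=\sum_{l=1}^{L_0}t^{(L_0-l)(K-1)}p_l(t),$$
where each $p_l$ has degree less than $K$ and coefficients in $[-1,1]^C$. Define convolutions on $1+C$ channels by
$$T_l=(B^{\rm(bs)})^{1/L_0}\begin{pmatrix}1&0\\ p_l(S)&S^{K-1}I_C\end{pmatrix}.$$
Their coefficients are bounded by $B^{\rm(conv)}$. With $z_0=(x,0)$ and $z_l=T_lz_{l-1}$, Horner's rule gives
$$z_{L_0}=B^{\rm(bs)}\big(x,\ p(S)x\big).\tag{2}$$

**The residual block.** Put $c=B^{\rm(conv)}/B^{\rm(fin)}$. We let the layers produce the following signals, with zeros in the unused channels.

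| Layer | Output |
|---|---|
| $l$, for $1\le l<L_0$ | $\big((z_l)_+,(z_l)_-\big)$ |
| $L_0$ | $u_1=\big(B^{\rm(bs)}p(S)x-b^{(1)}\big)_+$ |
| $L_0+l-1$, for $2\le l\le L$ | $u_l=\big(W^{(l)}u_{l-1}-b^{(l)}\big)_+$ |
| $L_0+L$ | $\big(0,\ (cw^\top u_L)_+,\ (cw^\top u_L)_-\big)$ |

Layer 1 reads $x$ from channel 1 and ignores the other channels. For $1<l\le L_0$, layer $l$ reads $z_{l-1}$ as $(z_{l-1})_+-(z_{l-1})_-$. By (2), each layer $l\le L_0$ therefore needs only coefficients of $\pm T_l$ as weights. The later layers act position by position. All parameters are bounded by $B^{\rm(conv)}$, and at most $2C+2$ channels are used.

**The last layer.** At position 1 we have $u_l=h^{(l)}$. No block changes channel 1. After all $M$ blocks, channel 2 minus channel 3 thus equals $c\sum_mw_m^\top h_m^{(L)}$ at position 1. The final affine map divides this difference by $c$ and subtracts $b$. Its parameters are bounded by $c^{-1}\vee B^{\rm(fin)}=B^{\rm(fc)}$. ∎

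## B Proof of Theorem 2

### B.1 Covering Number of CNNs

**Lemma 1.** *Put $\lambda=\Lambda_1B$. The class $\mathcal F$ contains a $1/N$-net for the sup norm with at most $\lceil\lambda N\rceil^{2\Lambda_2}$ elements.*

*Proof.* Run two networks of $\mathcal F$ on the same input. Suppose that corresponding parameters differ by at most $\eta$ times their bound, $B^{\rm(conv)}$ or $B^{\rm(fc)}$. Say that a pair $z,z'$ of corresponding signals has *type* $(h,k)$ if
$$\|z\|_\infty\vee\|z'\|_\infty\le h\qquad\text{and}\qquad\|z-z'\|_\infty\le k\eta h.$$
The input has type $(1,0)$. A sum of pairs of types $(h,k)$ and $(h',k')$ has type $(h+h',k\vee k')$.

Consider a layer, with or without ReLU, whose parameters are bounded by $\kappa$ and whose output entries each read at most $n$ input entries. It takes type $(h,k)$ to type $(\kappa(nh+1),k+1)$, because
$$|(w^\top z-b)-(w'^\top z'-b')|\le n\kappa\cdot k\eta h+\eta\kappa(nh+1)\le(k+1)\,\eta\,\kappa(nh+1).$$

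Convolutional layers have $n=CK$. A residual block together with its identity connection therefore takes $(h,k)$ to $((1+\rho)h+BL\rho^+,\,k+L)$. After $M$ blocks the type is $(\varrho(1+B\varrho^+),\,ML)$. The last layer has $n=CD$, so the outputs differ by at most
$$(ML+1)\,\eta\cdot2BCD\varrho\,(1+B\varrho^+)\le\tfrac25\,\eta\lambda(1+\lambda)\le\eta(\lambda\vee\lambda^2).$$
Here we used $ML+1\le\varrho^+$ and $\lambda\ge5BCD\varrho\varrho^+$.

Now cut the range of each of the $\Lambda_2$ parameters into $\lceil\lambda N\rceil^2$ equal intervals and round to the midpoints. Then $\eta=\lceil\lambda N\rceil^{-2}$, and the output changes by at most $1/N$. ∎

### B.2 The Risk Bound

For a measurable $g$ with $|g|\le2F$, put
$$Z(g)=\frac1N\sum_{n=1}^N\big(g(x_n)^2-2\xi_ng(x_n)\big),\qquad\Delta(g)=\tfrac14\|g\|^2-Z(g).$$
Thus $Z(g)$ is the mean squared residual of $f^\circ+g$ minus that of $f^\circ$, and $\mathbb EZ(g)=\|g\|^2$. Let $\hat g=\hat f-f^\circ$. Since $\hat f$ is a minimizer, every $f\in\mathcal F$ satisfies
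$$\mathbb EZ(\hat g)\le\mathbb EZ(\mathrm{clip}[f]-f^\circ)\le\|f-f^\circ\|_\infty^2.\tag{3}$$

Let $R=\sigma\tilde F=F\vee(\sigma/2)$ and $\mu=1/(16R^2)$. Then $2\mu\sigma^2\le\frac12$ and $\mu g^2\le\frac14$. Integrating out the Gaussian noise and using $e^{-t}\le1-t/2$ on $[0,1]$, we get
$$\mathbb Ee^{-\mu(g(x_1)^2-2\xi_1g(x_1))}=\mathbb Ee^{-\mu(1-2\mu\sigma^2)g(x_1)^2}\le\mathbb Ee^{-\mu g(x_1)^2/2}\le e^{-\mu\|g\|^2/4}.$$
By independence, $\mathbb Ee^{\mu N\Delta(g)}\le1$.

Let $f_1,\dots,f_V$ be the net of Lemma 1, and put $g_j=\mathrm{clip}[f_j]-f^\circ$. Jensen's inequality gives
$$\mathbb E\max_j\Delta(g_j)\le\frac1{\mu N}\log\sum_j\mathbb Ee^{\mu N\Delta(g_j)}\le\frac{16R^2\log V}{N}.$$
Clipping is $1$-Lipschitz, so $\|\hat g-g_j\|_\infty\le1/N$ for some $j$. For this $j$,
$$\Delta(\hat g)\le\Delta(g_j)+\frac1N\Big(5F+\frac2N\sum_n|\xi_n|\Big),$$
and the last term has mean at most $9R/N$. Together with (3), this yields
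$$\tfrac14\,\mathbb E\|\hat g\|^2=\mathbb EZ(\hat g)+\mathbb E\Delta(\hat g)\le\inf_{f\in\mathcal F}\|f-f^\circ\|_\infty^2+\frac{16R^2\log V+9R}{N}.\tag{4}$$

The covering hypothesis and Lemma 1 force $\lambda N>1$. Hence $H:=\Lambda_2\log(2\lambda N)$ satisfies $H\ge1$ and $\log V\le2H$. Since $R\le2\sigma\tilde F^2$, the numerator in (4) is at most $50(\sigma\vee\sigma^2)\tilde F^2H$. This proves (1). ∎

## C Proof of Theorem 3

### C.1 Proof Overview

A *program* of size $(J,n,A)$ is a sequence of functions $g_1,\dots,g_J$ with $g_j(x)=x_j$ for $j\le D$, in which each later $g_j$ is a sum of at most $n$ *hinges*
$$\pm\Big(\sum_{i<j}a_ig_i-b\Big)_+,\qquad |a_i|,|b|\le A.$$
Its output is $g_J$. We always take $n\ge2$ and $A\ge1$. Lemma 2 runs a program on a CNN with one block per hinge. Lemma 3 approximates $f^\circ$ by a program whose length $J$ does not depend on the accuracy.

### C.2 From Programs to CNNs

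**Lemma 2.** *Let $L\ge1$, $K\ge2$ and $0<\varepsilon\le1$. The output of a program of size $(J,n,A)$ lies in $\mathcal F^{\rm(CNN)}_{Jn,\,L,\,2J,\,K,\,\varepsilon,\,(A\varepsilon^{-L})^J}$.*

*Proof.* We extend each $g_j$ to a one-channel signal $G_j$ whose first entry is $g_j(x)$. Put $G_1=x$, and $G_j=(SG_{j-1})_+-(-SG_{j-1})_+$ for $2\le j\le D$. For $j>D$, apply the formula for $g_j$ at every position. Every $G_j$ with $j\ge2$ is then a signed sum of at most $n$ terms
$$u=\Big(\sum_{i<j}a_i(S)G_i-b\Big)_+,$$
where $\deg a_i\le1$, and $b$ and the coefficients of $a_i$ are bounded by $A$.

Let $\tau=\varepsilon^L/A\le1$. We arrange, for $j=1,\dots,J$ in turn, that channel $2j-1$ minus channel $2j$ equals $\tau^{j-1}G_j$. For $j=1$ this holds at the input.

For $j\ge2$ both channels start at zero, and we use one block for each term $u$. Its first layer computes $\varepsilon^{1-L}\tau^{j-1}u$ from the earlier channels. This requires the filters $\pm\varepsilon^{1-L}\tau^{j-i}a_i$ and the bias $\varepsilon^{1-L}\tau^{j-1}b$, whose entries are bounded by $\varepsilon^{1-L}\tau A=\varepsilon$. Each of the other $L-1$ layers multiplies this nonnegative signal by $\varepsilon$. The block writes the result $\tau^{j-1}u$ to channel $2j-1$ or $2j$, according to the sign of the term, and zero elsewhere. The identity connections add up the terms.

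The final affine map reads $g_J$ at position 1 with weights $\pm\tau^{1-J}$. Zero blocks bring the number of blocks up to $Jn$. ∎

### C.3 A Program of Bounded Length

**Lemma 3.** *For every $M\ge2$, a $\beta$-Hölder function $f^\circ$ is uniformly within $O(M^{-\beta/D})$ of the output of a program with $J=O(1)$, $n=O(M)$ and $A\le M^{O(1)}$.*

*Proof.* By a *spline* we mean a continuous piecewise linear function on $\mathbb R$ that has $O(M)$ knots, is constant beyond the extreme knots, and has knots, values and slopes bounded by $M^{O(1)}$. A spline is a constant plus one hinge per knot, and a constant is itself a hinge. One step of a program can therefore apply a spline to a linear combination of earlier terms with coefficients bounded by $M^{O(1)}$. It can also form the combination itself, since $t=t_+-(-t)_+$. It suffices to use $O(1)$ such steps. Functions that we need only on $[-1,1]$ are continued by constants outside it.

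**Products.** For $t\in[-1,1]$, let $k$ be an integer nearest to $Mt$. Put $s(t)=|Mt-k|$ and $\ell(t)=2kt/M-k^2/M^2$, so that
$$t^2=\ell(t)+M^{-2}s(t)^2.$$
Both $s$ and $\ell$ are splines. We have $0\le s\le\frac12$, and $\ell\ge0$ because $s(t)\le M|t|$. Apply the identity $r=\lceil\beta/D\rceil$ times, writing $s^{\circ j}$ for the $j$-th iterate of $s$. The function $Q=\sum_{j=0}^{r-1}M^{-2j}\,\ell\circ s^{\circ j}$ then satisfies
$$0\le Q(t)\le t^2\le Q(t)+M^{-2r}.$$
For $u,v\in[-1,1]$, the number $Q(\frac{u+v}2)-Q(\frac{u-v}2)$ thus lies in $[-1,1]$ and is within $M^{-2r}$ of $uv$. By repetition, $O(1)$ steps multiply any fixed number of factors from $[-1,1]$ with error $O(M^{-\beta/D})$.

**Taylor coefficients.** Let $\nu=\lceil M^{1/D}\rceil$. For $k\in\{-\nu,\dots,\nu\}^D$, expand the Taylor polynomial of $f^\circ$ of degree $d$ at $k/\nu$ in monomials:
$$P_k(x)=\sum_{|\alpha|\le d}c_{k,\alpha}x^\alpha.$$
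All $|c_{k,\alpha}|$ are bounded by a constant $c>0$. Taylor's theorem gives
$$|f^\circ(x)-P_k(x)|=O(\nu^{-\beta})\qquad\text{whenever }\|\nu x-k\|_\infty\le1.\tag{5}$$
The linear map $\iota(k)=\sum_i(2\nu+1)^{i-1}k_i$ sends these $O(M)$ points $k$ to distinct integers of size $O(M)$. Linear interpolation therefore gives splines $\gamma_\alpha:\mathbb R\to[-1,1]$ with $\gamma_\alpha(\iota(k))=c_{k,\alpha}/c$.

**Localization.** For $e\in\{0,1\}$, define two functions by the following rules, interpolate linearly on the gaps, and restrict to $[-1,1]$.

- $\psi_e(t)=1$ if $\nu t$ is within $1/3$ of an integer of parity $e$, and $\psi_e(t)=0$ if it is within $1/3$ of an integer of the other parity.
- $\kappa_e(t)=j$ if $\nu t$ is within $2/3$ of an integer $j$ of parity $e$.

These are splines, with $\psi_e\ge0$ and $\psi_0+\psi_1=1$. If $t\in[-1,1]$ and $\psi_e(t)>0$, then $\kappa_e(t)$ is an integer within $2/3$ of $\nu t$, so it lies in $\{-\nu,\dots,\nu\}$. Consequently,
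$$g(x)=c\sum_{e\in\{0,1\}^D}\ \sum_{|\alpha|\le d}\ \gamma_\alpha\Big(\iota\big(\kappa_{e_1}(x_1),\dots,\kappa_{e_D}(x_D)\big)\Big)\,x^\alpha\prod_{i=1}^D\psi_{e_i}(x_i)\tag{6}$$
is a convex combination, with weights $\prod_i\psi_{e_i}(x_i)$, of values $P_k(x)$ to which (5) applies. Hence $\|g-f^\circ\|_\infty=O(M^{-\beta/D})$.

The sum (6) consists of $O(1)$ products. Each has $O(1)$ factors, which lie in $[-1,1]$ and are computed in $O(1)$ steps. Replacing these products by the approximate products above gives the program. ∎

### C.4 Completion of the Proof

Take the program of Lemma 3, and apply Lemma 2 with $M'=Jn$, $C=2J$ and $\varepsilon=1/(CKM')$. This gives the approximation bound with $M'=O(M)$ and $C=O(1)$. We may assume $n\ge M$, so that
$$\rho=(M')^{-L}\le1/M'\qquad\text{and}\qquad1\le B^{\rm(fc)}=(A\varepsilon^{-L})^J\le(M')^{O(1)}.$$
Corollary 1 now gives
$$\mathbb E\|\hat f-f^\circ\|^2=O\Big(M^{-2\beta/D}+\frac{M\log(MN)}N\Big),$$
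and the stated choice of $M$ proves Theorem 3. ∎

**Remark 2.** In Theorem 4 of OS, each identity connection may also erase a learnable set of channels. Erasing channels preserves the types in Lemma 1, so that lemma holds for each of the $2^{CM'}$ patterns. This adds $O(M)$ to $\log V$ in (4). The masked class contains $\mathcal F$, so its clipped ERM estimator attains the same rate.
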